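# When Does Domain Unification Transfer Labels on Dynamic Graphs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning on dynamic graphs typically trains encoders until the source and target embeddings look alike, and then reuses the source classifier. For IID data this can fail completely, and existing bounds for graphs depend on the unseen target labels. We ask when dependence among nodes makes the procedure sound. For sparse dynamic graphs with finitely many latent types, we prove a rigidity theorem above a dynamic Kesten–Stigum threshold. Under two non-degeneracy conditions on the source, *every* target embedding that nearly matches the source's Weisfeiler–Lehman subtree statistics reveals an exact homomorphism between the two latent models. The resulting generalization bound is computed from the source alone, with no capacity term and no joint-error term. Conversely, a finite-depth encoder can make the discrepancy vanish while erasing all but long-range label information. For two evolving classes the upper and lower bounds coincide: unification certifies exactly the tree reconstruction error, which beats guessing if and only if the threshold is exceeded.

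## 1. Introduction

Domain-invariant learning is the standard way to transfer from a label-rich source to a label-scarce target (Ben-David et al., 2010; Ganin et al., 2016). Wu et al. (2023) brought it to graphs by comparing distributions of Weisfeiler–Lehman (WL) subtrees. EvoluNet (Wang et al., 2024) extends it to evolving graphs with different feature spaces, unifying the spatial and temporal representations of the two domains.

The available theory does not show that this step transfers labels. The bound of Wu et al. contains an unobservable labeling-difference term. The bound of Wang et al. rests on a Wasserstein inequality for joint laws of features and labels, whereas their algorithm aligns embeddings. For IID data the gap cannot be closed, because an encoder can rearrange the samples without changing their distribution (Zhao et al., 2019; Johansson et al., 2019). On a graph, the encoder must also reproduce the dependence between nodes. *Can it do so and still be wrong?*

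Three challenges arise.

- *C1. Uniformity.* Encoders are deep and are fitted to the target graph, so a guarantee should cover all embeddings at once.
- *C2. Dependence.* Earlier analyses assume that subtree representations are conditionally IID. Learned embeddings can violate this, so any independence has to be proved.
- *C3. Sharpness.* We want to know when unification certifies nothing, and exactly how much it certifies otherwise.

Theorem 1 answers C1. Its main tool is a decoupling lemma that answers C2 for all approximate fixed points of a linear message-passing rule. Theorems 2 and 3 answer C3 for two evolving classes.

## 2. Preliminary

| Symbol | Description |
|---|---|
| $\xi_v$, $Z_v$ | latent type and embedding of node $v$ |
| $c_t$, $P_t$ | source degree and transition matrix at timestamp $t$ |
| $\mathbb T$, $o$, $\mathbb T_u$ | limit tree, its root, and the subtree below $u$ |
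| $d_m$ | depth-$m$ subtree discrepancy |
| $\kappa$ | dynamic signal strength |
| $\epsilon_\Psi$, $\epsilon_\infty$ | census error and reconstruction error |

**Dynamic domains.** We pair the $T$ source snapshots with the latest $T$ target snapshots and index both by $t=1,\dots,T$. A *domain* consists of a finite set of types $\mathcal S$, a positive prior $\pi$, and symmetric nonnegative matrices $W^{(t)}$. A type records a node's whole latent history.

A sample graph has $n$ nodes with IID types $\xi_v\sim\pi$. Each pair $u\ne v$ independently receives $\mathrm{Poisson}(W^{(t)}(\xi_u,\xi_v)/n)$ edges with timestamp $t$. Each node draws a feature independently from a law determined by its type.

A domain is *balanced* if $\sum_\zeta W^{(t)}(\xi,\zeta)\pi(\zeta)=c_t>0$ for all $\xi$, so that degrees reveal nothing about types. Its transition matrices are $W^{(t)}(\xi,\zeta)\pi(\zeta)/c_t$. The source is always balanced, with transition matrices $P_t$ and a label function $y$ on $\mathcal S_{src}$.

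**Subtrees and discrepancy.** The depth-$m$ *subtree* of a node is the tree of non-backtracking walks of length at most $m$ from it, with timestamps on the edges. This is the usual equivalent form of the WL subtree.

The distance between two subtrees carrying embeddings is $\min_\iota\max_u|Z_u-Z'_{\iota(u)}|$, capped at 1. The minimum is over timestamp-preserving rooted isomorphisms, and the distance is 1 if there is none. Let $d_m(Z)$ be the 1-Wasserstein distance between the empirical laws of embedded depth-$m$ subtrees in the source and the target, when the target embedding is $Z$. It is nondecreasing in $m$.

An *encoder* is a measurable map from featured subtrees of some finite depth to $\mathbb R^d$. We fix a source encoder, of depth $r$. A *classifier* is a measurable map from embedded subtrees of some finite depth to labels.

**The limit tree.** In $\mathbb T$, the root has type $\xi_o\sim\pi$. A node of type $\xi$ has $\mathrm{Poisson}(W^{(t)}(\xi,\zeta)\pi(\zeta))$ children of type $\zeta$ at timestamp $t$. We use standard local convergence (van der Hofstad, 2024).

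**Fact 1.** *For fixed $m$, the size of the depth-$m$ subtree has moments bounded uniformly in $n$, and the fraction of nodes whose radius-$m$ ball contains a cycle tends to zero. If $F$ is a measurable function of the typed, featured subtree, bounded by a polynomial in its size, then the node average of $F$ tends to $\mathbb EF(\mathbb T)$ in $L^1$.*

A classifier is *regular* if it is continuous at almost every embedded source tree.

**Problem 1 (Certifying transfer from unification).**
**Given:** (i) a source domain and its encoder, and (ii) a target graph with an arbitrary embedding $Z$ for which $d_m(Z)$ is small.
**Find:** a classifier, chosen from the source alone, and a bound on its target error.

## 3. Model

We first identify what unification can preserve and state the bounds. We then describe a classifier that attains the upper bound. Proofs are in Appendix A.

### 3.1 Theoretical Analysis

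**Definition 1 (Alignment).** An alignment is a map $\omega:\mathcal S_{tgt}\to\mathcal S_{src}$ that pushes $\pi_{tgt}$ to $\pi_{src}$ and satisfies
$$\sum_{\zeta\in\omega^{-1}(b)}W^{(t)}_{tgt}(\xi,\zeta)\pi_{tgt}(\zeta)=W^{(t)}_{src}(\omega(\xi),b)\,\pi_{src}(b)\quad\text{for all }t,\xi,b.$$
We write $\epsilon_{tgt}(h;Z,\omega)$ for the fraction of target nodes $v$ at which $h$ differs from $y(\omega(\xi_v))$.

An alignment turns the typed target tree into the typed source tree. No subtree discrepancy can therefore prefer one alignment to another. We will show that this finite ambiguity is the only one.

Let $\mathbb H$ be the space of mean-zero functions in $L^2(\pi_{src})$. Each $P_t$ is a symmetric contraction on $\mathbb H$.

**Definition 2 (Dynamic signal strength).** The map $\mathcal M(A)=\sum_tc_tP_tAP_t$, acting on operators on $\mathbb H$, is self-adjoint for the Hilbert–Schmidt (HS) inner product. Let $\kappa$ be its norm.

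For $T=1$, this is the Kesten–Stigum quantity $c\lambda^2$, where $\lambda$ is the norm of $P_1$ on $\mathbb H$.

Call a domain *compatible* if it is balanced with the source's degrees $c_t$. If its transition matrices are $Q_t$, call $g:\mathcal S\to\mathbb H$ *harmonic* when $g=\mathcal Lg$, where
$$(\mathcal Lg)(\xi)=\kappa^{-1}\sum_tc_tP_t\sum_\zeta Q_t(\xi,\zeta)g(\zeta).$$

**Assumption 1 (Supercritical source).** We have $\kappa>1$, and the source has an injective harmonic function $g_*$.

Let $\mathbf k_\xi\in\mathbb H$ represent evaluation at $\xi$. Then $\xi\mapsto A\mathbf k_\xi$ is harmonic whenever $\mathcal M(A)=\kappa A$. For $T=1$, it thus suffices that the leading nontrivial eigenspace separates types.

**Assumption 2 (Informative source encoder).** In the embedded source tree, erase the embeddings of generations $0,\dots,r$. The conditional laws of the result given $\xi_o$ are linearly independent.

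Under Assumption 1, this holds for every nodewise encoder whose output laws given the type are linearly independent. One example is the encoder that outputs the type itself.

For an $\mathbb H$-valued function $x$ of the tree, put
$$Dx=\kappa^{-1}\sum_{u\text{ child of }o}P_{t(u)}\,x(\mathbb T_u),$$
where $t(u)$ is the timestamp of the edge above $u$.

**Lemma 1 (Census limit).** *Let $\kappa>1$ and let the domain be compatible. Suppose $x$ is bounded and $\mathbb E[x\mid\xi_o]=g(\xi_o)$ with $g$ harmonic. Then $D^kx$ converges in $L^4$ to a limit $\Psi^g$ that depends only on $g$, and does so linearly. Moreover, $D\Psi^g=\Psi^g$ and $\mathbb E[\Psi^g\mid\xi_o]=g(\xi_o)$.*

The *census tree* of $g$ is $\mathbb T$ with types and features erased and each node $u$ marked by $\Psi^g(\mathbb T_u)$. On the source, write $\Psi=\Psi^{g_*}$. Let $h^*$ be a Bayes predictor of $y(\xi_o)$ from the source census tree, and define
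$$\epsilon_\Psi=\Pr(h^*\ne y(\xi_o)),\qquad \mathrm{dis}(h)=\Pr(h\ne h^*).$$
Both quantities depend on the source only.

**Lemma 2 (The census determines an alignment).** *Under Assumption 1, suppose a harmonic function on a compatible target has a census tree with the same law as the source's. Then there is an alignment $\omega$ such that $(\omega(\xi_o),\text{census tree})$ on the target has the law of $(\xi_o,\text{census tree})$ on the source.*

We now pass to finite graphs. A directed edge $e$ has tail $e^-$, head $e^+$ and reverse $\bar e$. For a field of messages $x_e\in\mathbb H$, set
$$(Hx)_v=\kappa^{-1}\sum_{f^+=v}P_{t(f)}x_f,\qquad (Dx)_e=\kappa^{-1}\sum_{f^+=e^-,\ f\ne\bar e}P_{t(f)}x_f .$$
A sequence of random fields is *stable* if, for some constant $A$,
$$\Pr\Big(\sum_e|x_e|^4\le An\Big)\to1\qquad\text{and}\qquad\|x-Dx\|^2=o_P(n).$$
The fields may depend in any way on the graph, the types and further randomness.

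**Lemma 3 (Uniform decoupling).** *Let $\kappa>1$ and let $x$ be stable on samples of a compatible domain. For every $t$ and every continuous $F$ of at most quadratic growth,*
$$\frac1n\sum_{t(e)=t}F\big(\xi_{e^-},(Dx)_e;\,\xi_{e^+},(Dx)_{\bar e}\big)-\frac1{n^2}\sum_{u,v}W^{(t)}(\xi_u,\xi_v)F\big(\xi_u,(Hx)_u;\,\xi_v,(Hx)_v\big)\tag{1}$$
*tends to zero in probability.*

Thus the two messages on an edge behave as independent samples given the types, even when the field is chosen after seeing the graph.

**Lemma 4 (Stable fields are planted).** *In the setting of Lemma 3, there is a random harmonic $g$, bounded by a constant with probability tending to one, such that $\|x-D^{k_n}g\|^2=o_P(n)$ whenever $k_n\to\infty$ slowly enough. Here $g$ also denotes the field $e\mapsto g(\xi_{e^-})$.*

These lemmas lead to the main result.

**Theorem 1 (Rigidity of unification).** *Let the source satisfy Assumptions 1 and 2, and let the target be any domain. For every regular classifier $h$ and every $\delta>0$, there are $m$ and $\tau>0$ such that the following holds for all large $n$, with probability at least $1-\delta$. For **every** $Z\in(\mathbb R^d)^n$ with $d_m(Z)\le\tau$, there is an alignment $\omega$ with*
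$$\epsilon_{tgt}(h;Z,\omega)\le\epsilon_\Psi+\mathrm{dis}(h)+\delta.\tag{2}$$
*Moreover, the infimum of $\mathrm{dis}(h)$ over regular classifiers is zero.*

For the converse, consider the Bayes error of predicting $y(\xi_o)$ from the shape of the source tree and all types in generations $\ge k$. Its increasing limit $\epsilon_\infty$ is the *reconstruction error*.

**Theorem 2 (Spurious unification).** *Let the target have the same $(\mathcal S,\pi,W^{(t)})$ as the source, with all entries of $W^{(t)}$ positive. Let each target feature consist of the node's type and an independent uniform variable. For every source encoder and every $\delta>0$, there is a finite-depth target encoder such that:*

1. *$d_m(Z)\to0$ in probability for every $m$;*
2. *for every classifier $h$ and alignment $\omega$, we have $\epsilon_{tgt}(h;Z,\omega)\ge\epsilon_\infty-\delta$ with probability tending to one.*

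**Remarks.**

- Theorem 1 restricts neither the target features nor the way $Z$ is produced. It covers encoders of any size or depth, including global attention, trained on the target graph itself.
- Unification cannot invent structure. If no alignment exists, then with probability at least $1-\delta$ no embedding achieves $d_m\le\tau$.
- We have $\epsilon_\Psi\le C/(\kappa-1)$, where $C$ depends only on $g_*$ and $\pi_{src}$. Scaling up all degrees leaves $g_*$ unchanged and sends this bound to zero.
- In Theorem 2 the features reveal the labels exactly. The loss of accuracy is caused by the unification objective alone.

### 3.2 The Census Classifier

A classifier with small $\mathrm{dis}(h)$ has two modules.

**M1. Long-range aggregation.** By Assumption 2, the vectors $(\mathbb E[f\mid\xi_o=\xi])_\xi$ span $\mathbb R^{\mathcal S_{src}}$ as $f$ ranges over bounded, continuous, finite-depth functions of the erased tree. Hence there is an $\mathbb H$-valued function $\phi$ of this kind with $\mathbb E[\phi\mid\xi_o]=g_*(\xi_o)$.

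On any embedded graph, let $\phi(Z)_e$ be $\phi$ of the subtree at $e^-$ with the branch through $e$ removed. The module computes $D^k\phi(Z)$.

On the source tree, the message from $u$ to its parent reads only embeddings more than $r$ generations below $u$. It is therefore a function of the featured tree $\mathbb T_u$, and Lemma 1 gives $D^k\phi\to\Psi$ in $L^4$.

**M2. Readout.** A field $x$ marks the subtree of $v$ as follows: the root receives $(Hx)_v$, and every other node receives its message toward the root.

Approximate the indicators of the values of $h^*$ in $L^1$ by bounded, continuous, finite-depth scores of the census tree. Let $h_0$ select the largest score. Then $\Pr(h_0\ne h^*)$ can be made arbitrarily small. After adding small generic constants to the scores, ties have probability zero under the marks $\Psi$ and under all the marks $D^k\phi$.

It follows that $h_k(Z)=h_0(D^k\phi(Z))$ is regular and that $\mathrm{dis}(h_k)\to\Pr(h_0\ne h^*)$. This proves the last claim of Theorem 1.

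## 4. Case Study: Evolving Communities

Represent $q$ classes by vectors in $\mathbb R^{q-1}$ with $\langle a,b\rangle=q\mathbf 1\{a=b\}-1$. A type is a trajectory $Y=(Y^1,\dots,Y^T)$, and its label is $Y^T$. The class $Y^1$ is uniform. At step $t$, the class is kept with probability $\eta_t\in(0,1]$ and is otherwise redrawn uniformly. Let
$$W^{(t)}(Y,Y')=c_t\big(1+\theta_t\langle Y^t,Y'^t\rangle\big),\qquad\theta_t\in(0,1).$$
Density, homophily and persistence may all vary with time. Put
$$K_{st}=K_{ts}=\prod_{s\le i<t}\eta_i\quad(s\le t),\qquad M_{ts}=c_t\theta_t^2K_{ts}^2 .$$

**Theorem 3 (Sharp threshold and exact error).** *In this model, $\kappa$ is the spectral radius of $M$, and Assumption 1 holds whenever $\kappa>1$. The alignments of the model with itself are the permutations of the $q$ classes. For $q=2$,*
$$\epsilon_\infty=\tfrac12\ \text{ if }\kappa\le1,\qquad\qquad\epsilon_\Psi=\epsilon_\infty<\tfrac12\ \text{ if }\kappa>1 .$$

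Suppose both graphs follow this model with $q=2$ and the source encoder is informative. By Theorems 1–3, **the smallest error that unification can certify, up to the names of the classes, is exactly $\epsilon_\infty$**.

This also measures the value of history. With constant parameters and $\eta<1$, the strength $\kappa$ increases from $c\theta^2$ at $T=1$ to $c\theta^2(1+\eta^2)/(1-\eta^2)$ as $T\to\infty$. With persistent labels, $\kappa=Tc\theta^2$. So when $c\theta^2\le1<\kappa$, unifying a single snapshot certifies nothing, while unifying the dynamic graphs certifies transfer.

## 5. Related Work

**Transfer learning.** Zhao et al. (2019) and Johansson et al. (2019) show that invariance is insufficient for IID data. Zhu et al. (2023) study its failure under conditional shift on graphs. Shrestha and Fu (2024) obtain identifiability for invertible translations by matching several conditional distributions, which requires auxiliary information on the samples. To our knowledge, no earlier transfer bound holds for all embeddings without a term involving target labels.

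**Inference on sparse graphs.** Lemma 1 is a form of the Kesten–Stigum (1966) limit. The threshold in Section 4 is the one predicted for dynamic community detection by Ghasemian et al. (2016) and Dall'Amico et al. (2020).

Three results are closest to Theorem 1:

- Bordenave et al. (2018) locate the outlying non-backtracking eigenvalues by the trace method.
- Banks et al. (2016) show that, above a first-moment bound on the degree, every partition with the planted edge counts correlates with the truth.
- Banks et al. (2021) show that, above the Kesten–Stigum threshold, planted local statistics cannot be matched on an Erdős–Rényi graph.

Theorem 1 describes every matching embedding, on every finite-type target, and its error is optimal for two classes. Lemma 3 is in the spirit of rigorous cavity arguments (Coja-Oghlan and Perkins, 2019), but it applies to adversarially chosen fields. A related obstruction for factors of IID on trees appears in Lyons (2017). The two-class part of Theorem 3 adapts the channel comparisons of Evans et al. (2000) and the degradation argument of Yu and Polyanskiy (2023).

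## 6. Conclusion

Above a dynamic Kesten–Stigum threshold, dependence among nodes forces every unified embedding to carry the labels, up to an alignment. For two classes, both the threshold and the certified error are exact.

The results have three limitations. They concern models with finitely many types and a balanced source. The depth $m$ and tolerance $\tau$ come from a compactness argument and are not explicit. Beyond the two-class model, we place the certified error between $\epsilon_\infty$ and $\epsilon_\Psi$ but do not determine it.

## A. Algorithm Analysis

Constants $C$ may change from line to line.

### A.1 Proof of Lemma 1

If $x$ has conditional mean $g$, then $Dx$ has conditional mean $\mathcal Lg$.

Suppose first that $g=0$. Let $P_u$ be the product of the matrices $P_t$ along the path from $o$ to $u$. Then
$$D^kx=\kappa^{-k}\sum_{|u|=k}P_u\,x(\mathbb T_u).$$
Given the shape and types of the first $k$ generations, the summands are independent and centered. Therefore
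$$\mathbb E|D^kx|^4\le C\kappa^{-4k}\,\mathbb EN_k^2,\qquad N_k=\sum_{|u|=k}\|P_u\|_{HS}^2 .$$
By balance, the timestamped shape is a Galton–Watson tree with independent $\mathrm{Poisson}(c_t)$ offspring counts. Hence
$$\mathbb EN_k=\operatorname{tr}\mathcal M^k(I)\le C\kappa^k.\tag{3}$$

Group the pairs in $N_k^2$ by their last common ancestor $w$, in generation $j$. Submultiplicativity and the bound $\|P_w\|_{HS}^4\le C\|P_w\|_{HS}^2$ give
$$\mathbb EN_k^2\le C\sum_{j\le k}\kappa^j\kappa^{2(k-j)}\le C\kappa^{2k}.$$
Thus $\|D^kx\|_{L^4}\le C\kappa^{-k/2}$.

For general harmonic $g$, apply this estimate to $Dx-x$ to obtain convergence. Apply it to $x-g(\xi_o)$ to see that the limit depends only on $g$. The other claims pass to the limit. ∎

**The bound on $\epsilon_\Psi$.** Let $V$ be the covariance of $\Psi-g_*(\xi_o)$. Given $\xi_o$, the sum $\Psi=D\Psi$ is compound Poisson, so $V=\kappa^{-2}\mathcal M(V+\mathbb Eg_*g_*^\top)$. This gives $\|V\|_{HS}\le\mathbb E|g_*|^2/(\kappa-1)$. Decode the type as the one whose value of $g_*$ is nearest to $\Psi$, and apply Chebyshev's inequality.

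### A.2 Proof of Lemma 2

We use a classical fact: *the laws of Poisson processes with distinct finite intensities $\Lambda_1,\dots,\Lambda_j$ are linearly independent.* To see it, choose $0\le f\le1$ such that the numbers $\Lambda_i(f)$ are distinct. The expectations of $\prod_{\text{points}}(1-sf)$ are $e^{-s\Lambda_i(f)}$, and these are linearly independent functions of $s\in[0,1]$.

Let $R_b$ and $R'_\xi$ be the laws of the source and target census trees given the root type. The root's mark is determined by its children. A census tree is therefore a Poisson process of pairs (timestamp, marked subtree). At timestamp $t$, the source and target intensities are
$$c_t\sum_{b'}P_t(b,b')R_{b'}\qquad\text{and}\qquad c_t\sum_\zeta Q_t(\xi,\zeta)R'_\zeta .$$

The laws $R_b$ are distinct, because the root's mark has mean $g_*(b)$. By hypothesis, $\sum_\xi\pi_{tgt}(\xi)R'_\xi=\sum_b\pi_{src}(b)R_b$. Linear independence shows that each $R'_\xi$ equals a unique $R_{\omega(\xi)}$, and that $\omega$ pushes $\pi_{tgt}$ to $\pi_{src}$. This gives the claim about joint laws.

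Equal Poisson laws have equal intensities, so
$$\sum_\zeta Q_t(\xi,\zeta)R_{\omega(\zeta)}=\sum_bP_t(\omega(\xi),b)R_b .$$
Comparing coefficients shows that $\omega$ is an alignment. ∎

The same fact verifies Assumption 2 for the nodewise encoders mentioned in Section 3.1. Since $g_*=\mathcal Lg_*$ is injective, distinct root types have distinct families of rows $(P_t(\xi,\cdot))_t$. They therefore give distinct intensities for the children's timestamps and embeddings.

### A.3 Proof of Lemma 3

Set $x=0$ on an event of vanishing probability. We may then assume that, surely, $\sum_e|x_e|^4\le An$ and $\|x-Dx\|^2\le\gamma_nn$, where $\gamma_n\to0$.

By Hölder's inequality and Fact 1,
$$\sum_e|(Dx)_e|^3+\sum_v|(Hx)_v|^3\le C\sum_f\deg(f^+)^3|x_f|^3\le Cn\tag{4}$$
with probability tending to one. By truncation and approximation, it suffices to treat bounded Lipschitz $F$. Symmetrizing $F$ in its two endpoints changes neither sum in (1), so we take $F$ symmetric.

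Write $\Delta(x)$ for the expression (1). Fix an integer $k$ and numbers $\beta\in(0,1)$ and $L\ge1$. Below, $C$ is independent of all three, and $C_k$ may depend on $k$.

**Step 1: Iterate.** We have $x-D^kx=\sum_{j<k}D^j(x-Dx)$. By Cauchy–Schwarz and the moment bounds of Fact 1, each of $D^j$ and $HD^j$ maps $x-Dx$ to a vector of $\ell^1$ norm $o_P(n)$. Hence $\Delta(x)=\Delta(D^kx)+o_P(1)$.

**Step 2: Hold out edges.** Put each undirected edge of timestamp $t$ into a set $S$ with probability $\beta$, independently of everything else, including $x$. Let $G'$ be the remaining graph, let $D'$ and $H'$ be its operators, and let $x'$ be the restriction of $x$ to it. For $\Phi\in\mathbb H^n$, define
$$\Delta_S(\Phi)=\frac2{\beta n}\sum_{uv\in S}F(\xi_u,\Phi_u;\xi_v,\Phi_v)-\frac1{n^2}\sum_{u,v}W^{(t)}(\xi_u,\xi_v)F(\xi_u,\Phi_u;\xi_v,\Phi_v).$$

By Chebyshev's inequality, restricting the first sum of $\Delta(D^kx)$ to $S$ and dividing by $\beta$ changes it by $o(1)$ in $L^1$.

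Take $\Phi=H'D'^kx'$. If the radius-$(k+1)$ ball around $v$ contains no edge of $S$, then $(HD^kx)_v=\Phi_v$. If $e\in S$, and the radius-$(k+1)$ ball around $e^-$ is a tree containing no other edge of $S$, then $(D^{k+1}x)_e=\Phi_{e^-}$. In each case the two sides sum over the same walks.

The expected numbers of exceptional nodes and exceptional held-out edges are at most $C_k\beta n$ and $C_k\beta^2n+o(n)$, respectively. Therefore
$$\mathbb E\big|\Delta(D^kx)-\Delta_S(H'D'^kx')\big|\le C_k\beta+o(1).\tag{5}$$

**Step 3: Enclose $x'$ in a class determined by $G'$.** Let $x^S$ equal $x$ on both orientations of the edges in $S$, and zero elsewhere. On $G'$,
$$x'-D'x'=(x-Dx)+Dx^S .$$
Since $S$ was sampled independently of $x$,
$$\mathbb E\|Dx^S\|^2\le\beta\,\mathbb E\sum_f\deg(f^+)^2|x_f|^2\le C\beta n .$$
Also $\mathbb E\|x'\|^2\le Cn$. So for large $n$, with probability at least $1-C/L$, the field $x'$ lies in
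$$\mathcal F=\{z:\ \|z\|^2\le Ln,\ \ \|z-D'z\|^2\le L\beta n\}.$$

**Step 4: Bound the Rademacher complexity.** Given the types and $G'$, the class $\mathcal F$ is fixed, and $S$ is a Poisson process on pairs with intensity $\beta W^{(t)}/n$. For fixed $\Phi$, the second term of $\Delta_S(\Phi)$ is the conditional mean of the first, up to $O(1/n)$.

Symmetrization applies, because the difference of two independent copies of $S$ is their union with IID signs. We then use the vector contraction inequality (Maurer, 2016): for $\ell_2$-Lipschitz functions $f_i$ with constant $\Lambda$,
$$\mathbb E\sup_a\sum_i\sigma_if_i(a_i)\le\sqrt2\,\Lambda\,\mathbb E\sup_a\sum_{i,j}\sigma_{ij}a_{ij},$$
where all the $\sigma$'s are independent signs. Since $0\in\mathcal F$, the absolute value is controlled by the two one-sided suprema and the value at $0$. This gives
$$\mathbb E\sup_{z\in\mathcal F}|\Delta_S(J_kz)|\le\frac C{\beta n}\,\mathbb E\sup_{z\in\mathcal F}\langle s,J_kz\rangle+o(1),\qquad J_j=H'D'^j .\tag{6}$$
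Here $s_u\in\mathbb H$ is a sum of independent sign vectors, one for each edge of $S$ at $u$.

Given the types and $G'$, the coordinates of $s$ are centered and uncorrelated, with variance at most $C\beta$. At a node whose ball is a tree, the rows of $J_j$ have total squared norm at most $\kappa^{-2j-2}N_{j+1}$. By Fact 1, the other nodes contribute $o(n)$ in expectation. Using (3), for each fixed $j$ and large $n$,
$$\mathbb E\|J_j^\top s\|^2\le C\beta\,\mathbb E\|J_j\|_{HS}^2\le C\beta n\kappa^{-j}.$$

For any $\ell>k$, we have the telescoping identity
$$J_kz=J_\ell z+\sum_{j=k}^{\ell-1}J_j(z-D'z).$$
By Cauchy–Schwarz and the definition of $\mathcal F$, the right side of (6) is at most
$$C\sqrt L\Big(\beta^{-1/2}\kappa^{-\ell/2}+\sum_{j\ge k}\kappa^{-j/2}\Big)+o(1).$$
Let $n\to\infty$ and then $\ell\to\infty$. Since $\kappa>1$, what remains is $C\sqrt L\,\kappa^{-k/2}$, which does not depend on $\beta$.

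**Conclusion.** Combining the four steps, for every $\gamma>0$,
$$\limsup_n\Pr(|\Delta(x)|>\gamma)\le\frac CL+\frac{C_k\beta+C\sqrt L\,\kappa^{-k/2}}\gamma .$$
Let $\beta\to0$, then $k\to\infty$, then $L\to\infty$. ∎

### A.4 Proof of Lemma 4

Define the type averages
$$g_n(\xi)=\frac1{n\pi(\xi)}\sum_{\xi_v=\xi}(Hx)_v=\frac1{\kappa n\pi(\xi)}\sum_f\mathbf 1\{\xi_{f^+}=\xi\}P_{t(f)}x_f .$$
By (4), they are bounded with probability tending to one. Replace $x_f$ by $(Dx)_f$, at a cost of $o_P(1)$, and apply Lemma 3. This yields $g_n=\mathcal Lg_n+o_P(1)$. The dimension is finite, so $g_n$ is within $o_P(1)$ of its orthogonal projection $g$ onto the harmonic functions.

Apply Lemma 1 and Fact 1 to a basis of the harmonic functions. If $k_n\to\infty$ slowly enough, then $D^{k_n}g$ is stable and has type averages $g+o_P(1)$. Hence $z=x-D^{k_n}g$ is stable and has type averages $o_P(1)$.

Let $V=\frac1n\sum_v(Hz)_v(Hz)_v^\top$. Since $(Hz)_{f^+}=\kappa^{-1}P_{t(f)}z_f+(Dz)_{\bar f}$,
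$$V=\frac1{\kappa^2n}\sum_fP_{t(f)}z_fz_f^\top P_{t(f)}+\frac1{\kappa n}\sum_fP_{t(f)}z_f\,(Dz)_{\bar f}^\top .$$
Again replace $z_f$ by $(Dz)_f$ and apply Lemma 3. By balance, the first sum is $\kappa^{-2}\mathcal M(V)+o_P(1)$. The second is, up to $o_P(1)$, a fixed bilinear expression in the type averages of $z$, so it is $o_P(1)$.

Therefore $\|V\|_{HS}\le\kappa^{-1}\|V\|_{HS}+o_P(1)$, which forces $V=o_P(1)$. A last application of Lemma 3 gives
$$\|z\|^2/n=\Big(\sum_tc_t\Big)\operatorname{tr}V+o_P(1)=o_P(1).\qquad∎$$

### A.5 Proof of Theorem 1

Suppose the target is not compatible. By the linear independence of Poisson laws, its limiting law of timestamped degrees differs from the source's. Then, with probability tending to one, $d_1(Z)$ is bounded away from zero uniformly in $Z$, and the claim holds for small $\tau$. So assume the target is compatible.

Suppose the claim fails for some $h$ and $\delta$. Then there are sizes $n_j\to\infty$ and events $\Omega_j$, of probability greater than $\delta$, on which some $Z$ has $d_j(Z)\le1/j$ and satisfies (2) for no alignment. Choose such a $Z$ measurably. Take $\phi$ and $h_0$ from Section 3.2, with $\Pr(h_0\ne h^*)\le\delta/4$.

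**A stable field.** On $\Omega_j$, at every fixed depth, the empirical law of embedded target subtrees converges weakly, in probability, to the law of the embedded source tree. Averages of continuous functions bounded by a polynomial in the subtree size converge as well. Indeed, Fact 1 controls the contribution of large subtrees independently of $Z$.

For fixed $k$, this applies to the fourth moment of $D^k\phi(Z)$, to its squared residual under $I-D$, and to the subtrees it marks. On the source tree, $D^k\phi\to\Psi$ in $L^4$.

Let $k_j\to\infty$ slowly enough. Set $x=D^{k_j}\phi(Z)$ on $\Omega_j$, and $x=0$ elsewhere. Then $x$ is stable, and the following holds at every fixed depth.

(a) On $\Omega_j$, the empirical law of target subtrees marked by $(Z,x)$ converges in probability to the law of the source tree marked by $(Z,\Psi)$.

**Identifying the field.** Lemma 4 gives a bounded random harmonic $g$ on the target. Changing a field by $o_P(n)$ in squared norm does not affect the limiting law of its marked subtrees. Lemma 1 and Fact 1, applied to a basis of the harmonic functions, therefore give a second statement.

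(b) The empirical law of target subtrees marked by types and $x$ is within Wasserstein distance $o_P(1)$ of the law of the target tree marked by types and $\Psi^g$.

Since $\Pr(\Omega_j)>\delta$, we can pick outcomes in $\Omega_j$ along which the errors in (a) and (b) vanish at every depth and $g$ stays bounded. Pass to a subsequence on which $g\to g_\infty$.

By (a), (b) and the linearity of $g\mapsto\Psi^g$, the census tree of $g_\infty$ has the same law as the source census tree. Lemma 2 supplies an alignment $\omega$.

**The error.** Both $h$ and $h_0$ are almost surely continuous under the limiting laws. By (a), the fraction of nodes with $h(Z)\ne h_0(x)$ tends to a limit of at most $\mathrm{dis}(h)+\delta/4$. By (b) and Lemma 2, the fraction with $h_0(x)\ne y(\omega(\xi_v))$ tends to a limit of at most $\epsilon_\Psi+\delta/4$. So (2) eventually holds for $\omega$, a contradiction. ∎

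### A.6 Proof of Theorem 2

Split each node's uniform variable into infinitely many independent ones. The encoder starts from the true types and performs $k$ rounds of parallel Glauber dynamics.

In each round, a node is *active* if its fresh uniform variable is smaller than those of all its neighbors. An active node $v$ redraws its current type, choosing $\xi$ with probability proportional to
$$\pi(\xi)\prod_{f^+=v}W^{(t(f))}(\xi,\xi'_{f^-}),$$
where $\xi'$ denotes the current types. After the last round, the encoder draws source features from the current types and applies the source encoder. Its depth is at most $k+r$.

**Invariance.** Condition on the shape of the limit tree. The types form a Markov random field with exactly these single-site conditional laws. The active set $I$ is an independent set and does not depend on the types. So a round resamples the types on $I$ from their conditional law given the rest, and it preserves their joint law. The embedded tree therefore has exactly the source's law, and Fact 1 gives claim 1.

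**Loss of information.** On $L^2$ of the types, one round acts as $\mathcal P=\mathbb E_I\Pi_I$, where $\Pi_I$ is conditional expectation given the types outside $I$. This operator is self-adjoint, with spectrum in $[0,1]$. Hence $\mathcal P^k$ converges strongly to the orthogonal projection $\mathcal P^\infty$ onto its fixed space.

If $\mathcal Pf=f$, then $\Pi_If=f$ for almost every $I$. Every node is active with positive probability, so $f$ is unchanged by resampling any one node. The conditional laws on finite sets of nodes have full support, so $f$ does not depend on the types in any finite set.

Let $\mathcal A_j$ be generated by the types in generations $\ge j$. We have shown that $\mathcal P^\infty=\mathcal P^\infty\,\mathbb E[\,\cdot\mid\mathcal A_j]$ for every $j$.

Let $f_a=\mathbf 1\{y(\xi_o)=a\}$. By reversibility, the posterior probability that $y(\xi_o)=a$, given all the final types $\xi'$, is $(\mathcal P^kf_a)(\xi')$. The operator $\mathcal P^\infty$ is positive and preserves means. Averaging over the shape as well, we obtain
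$$\lim_k\mathbb E\max_a\mathcal P^kf_a=\mathbb E\max_a\mathcal P^\infty\mathbb E[f_a\mid\mathcal A_j]\le\mathbb E\max_a\mathbb E[f_a\mid\mathcal A_j].$$
The right side tends to $1-\epsilon_\infty$ as $j\to\infty$.

Given the shape and $\xi'$, the embeddings are independent of the true types. So for large $k$, every classifier has error at least $\epsilon_\infty-\delta/2$ on the tree. An alignment of a domain with itself is a bijection preserving $\pi$ and each $W^{(t)}$, so the same holds for the labels $y\circ\omega$. Fact 1 gives claim 2. ∎

### A.7 Proof of Theorem 3

**Signal strength.** In this model $P_t=\theta_t\Pi_t$, where $\Pi_t$ now denotes the projection onto the span of the coordinates of $Y^t$. Since $\Pi_t\Pi_s\Pi_t=K_{ts}^2\Pi_t$,
$$\mathcal M\Big(\sum_sa_s\Pi_s\Big)=\sum_t(Ma)_t\Pi_t,\qquad \mathcal M(I)=\sum_tc_t\theta_t^2\Pi_t .$$
Taking $a$ to be the positive Perron vector of $M$ gives $\kappa\ge\rho(M)$. Conversely, $\kappa^k=\|\mathcal M^k\|\le\operatorname{tr}\mathcal M^k(I)\le C\rho(M)^k$. Hence $\kappa=\rho(M)$.

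The corresponding harmonic function is $g_*(Y)(Y')=\sum_ta_t\langle Y^t,Y'^t\rangle$. Evaluating $g_*(Y)-g_*(\tilde Y)$ at $Y$ and at $\tilde Y$, and subtracting, gives $\sum_ta_t|Y^t-\tilde Y^t|^2$. So $g_*$ is injective.

**Alignments.** A bijection preserving $W^{(t)}$ permutes the classes at time $t$. If it also preserves the prior, then $\eta_t>0$ forces consecutive permutations to agree.

**Binary channels.** Now let $q=2$. A symmetric channel $\mu$ with uniform input in $\{\pm1\}$ is described by the posterior mean $X_\mu$ of its input. It is a mixture of binary symmetric channels $\mathrm{BSC}_p$ in which the correlation $p=|X_\mu|$ is revealed. Define
$$\Gamma_\mu(u)=\mathbb E\max(|X_\mu|,u),\qquad \mathcal I(\mu)=\mathbb EX_\mu^2 .$$
By Blackwell's theorem (1953), $\mu$ is a garbling of $\nu$ if and only if $X_\mu$ is below $X_\nu$ in convex order. We write this as $\mu\preceq\nu$. By symmetry, it is equivalent to $\Gamma_\mu\le\Gamma_\nu$ on $[0,1]$.

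Let $B_\alpha\mu$ be $\mu$ preceded by $\mathrm{BSC}_\alpha$, which multiplies $X_\mu$ by $\alpha$. Let $\mu\star\nu$ be the pair of conditionally independent observations. Both operations preserve $\preceq$. We need two inequalities, which go back to Evans et al. (2000):
$$B_\alpha(\mu\star\nu)\preceq B_\alpha\mu\star B_\alpha\nu,\qquad \mathcal I(\mu\star\nu)\le \mathcal I(\mu)+\mathcal I(\nu).\tag{7}$$

It suffices to check them for $\mathrm{BSC}_p$ and $\mathrm{BSC}_{p'}$ with $p\ge p'$. For the first, the left side has
$$\Gamma(u)=\max\Big\{\alpha p,\ u,\ \tfrac12\big[\alpha(p+p')+u(1-pp')\big]\Big\}.$$
The right side has the same formula with $1-\alpha^2pp'$ in place of $1-pp'$. The second is trivial if $pp'=1$. Otherwise its left side is $(p^2+p'^2-2p^2p'^2)/(1-p^2p'^2)$, which is at most $p^2+p'^2$.

Let $\nu_t^k$ be the channel from $Y_o^t$ to the shape together with all types in generations $\ge k$. Then $\nu^{k+1}_t=\mathsf{BP}_t(\nu^k)$, where $\mathsf{BP}_t$ is a mixture of maps $\mathsf{BP}_{t,\mathbf n}$ over the revealed offspring counts $\mathbf n=(n_s)_s$.

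The root's trajectory is a Markov chain. Hence each $\mathsf{BP}_{t,\mathbf n}$ is built from $B_{\theta_s}$, $B_{\eta_s}$ and $\star$. Applying (7) inductively gives
$$B_\alpha\mathsf{BP}_{t,\mathbf n}(\nu)\preceq\mathsf{BP}_{t,\mathbf n}(B_\alpha\nu),\qquad \mathcal I(\mathsf{BP}_{t,\mathbf n}(\nu))\le\min\Big\{1,\sum_sn_s\theta_s^2K_{ts}^2\,\mathcal I(\nu_s)\Big\}.\tag{8}$$

**The case $\kappa\le1$.** Let $i_t$ be the decreasing limit of $\mathcal I(\nu_t^k)$, and suppose $i\ne0$. Poisson counts are unbounded, so the minimum in (8) is strictly below the sum with positive probability. This gives $i_t<(M^\top i)_t$ for all $t$. Pairing with the Perron vector $a$ yields $\kappa>1$, a contradiction. Hence $i=0$ and $\epsilon_\infty=1/2$.

**The case $\kappa>1$.** Let $\mu_t$ be the channel from $Y_o^t$ to the census tree. It has the following properties.

- It is symmetric, because flipping all labels negates all marks.
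- It satisfies $\mu_t=\mathsf{BP}_t(\mu)$, because $\Psi=D\Psi$.
- It satisfies $\mu_t\preceq\nu_t^k$ for every $k$, because the marks are determined by the shape and arbitrarily distant generations.
- It is nontrivial, because $\mathbb E[Y_o^t\Psi]$ has inner product $\sum_sa_sK_{st}^2>0$ with the function $Y^t\in\mathbb H$.

Therefore $b=\min_t\mathbb E|X_{\mu_t}|$ is positive, and $\epsilon_\infty\le\epsilon_\Psi<1/2$.

For the reverse inequality, fix $\gamma\in(0,1/3)$. Choose $n_0$ so that, for every $t$, the combination of $n_0$ independent copies of $\mathrm{BSC}_{\theta_tb^2}$ has $\mathbb E|X|\ge1-\gamma$. Put $p_0=\min_t\Pr(\mathrm{Poisson}(c_t)\ge n_0)>0$. We claim that, for $b\le\alpha\le1-3\gamma$,
$$B_\alpha\nu^k_t\preceq\mu_t\ \text{ for all }t\quad\Longrightarrow\quad B_{\alpha+p_0\gamma}\,\nu^{k+1}_t\preceq\mu_t\ \text{ for all }t.\tag{9}$$

The hypothesis gives $\mathsf{BP}_t(B_\alpha\nu^k)\preceq\mu_t$. First let $u\le1-2\gamma$, and consider counts with $n_t\ge n_0$. Since $\nu_t^k\succeq\mu_t\succeq\mathrm{BSC}_b$, the channel $\mathsf{BP}_{t,\mathbf n}(B_\alpha\nu^k)$ has $\Gamma(u)\ge1-\gamma$. The channel $B_\alpha\mathsf{BP}_{t,\mathbf n}(\nu^k)$ has $\Gamma(u)\le\max(\alpha,u)\le1-2\gamma$. Using (8) for all other counts and averaging,
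$$\Gamma_{\mu_t}(u)\ge\Gamma_{B_\alpha\nu_t^{k+1}}(u)+p_0\gamma\ge\Gamma_{B_{\alpha+p_0\gamma}\nu_t^{k+1}}(u).$$
For $u>1-2\gamma$, the last expression equals $u$, which is at most $\Gamma_{\mu_t}(u)$. This proves (9).

Since $\nu_t^0$ is noiseless, $B_b\nu_t^0=\mathrm{BSC}_b\preceq\mu_t$. After finitely many applications of (9), we obtain $B_\alpha\nu_T^k\preceq\mu_T$ for some $k$ and some $\alpha>1-3\gamma$. Consequently,
$$1-2\epsilon_\Psi=\mathbb E|X_{\mu_T}|\ge(1-3\gamma)\,\mathbb E|X_{\nu_T^k}|\ge(1-3\gamma)(1-2\epsilon_\infty).$$
Letting $\gamma\to0$ gives $\epsilon_\Psi\le\epsilon_\infty$. ∎
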